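# Optimal Goodness-of-Fit Testing for Un-normalized Discrete Distributions via Mass-Weighted Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernelized Stein discrepancies give consistent goodness-of-fit tests for discrete models with unknown normalization constants. Consistency, however, does not say how many observations are needed against arbitrary alternatives. We construct a Stein test that needs $O(\sqrt N/(\gamma\varepsilon^2))$ observations to detect every alternative at total variation distance $\varepsilon$. Here $N$ is the number of states and $\gamma$ is the spectral gap of a reversible Markov chain for the model. The test runs at most one transition per observation, and its finite-sample level holds whatever the gap. The rate is optimal among one-step tests when $\gamma\varepsilon^2\ge N^{-1/6}$. For constant $\gamma$, it is optimal even among tests that know the normalization constant. The test weights its kernel by the un-normalized probabilities, and we show that scores alone cannot match it. On rapidly mixing binary models, every test based on local probability ratios needs $N^{2/3-o(1)}$ observations in the worst case, while ours needs $N^{1/2+o(1)}$.

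## 1. Introduction

Given independent observations from an unknown distribution $q$ on a finite set $\mathcal X^d$, a goodness-of-fit test decides whether $q$ equals a model $p$. Write $N=|\mathcal X|^d$, and suppose that every $q$ at total variation distance $\varepsilon$ from $p$ must be detected. If the probabilities $p(x)$ are known, the worst-case cost is of order $\sqrt N/\varepsilon^2$ observations (Paninski, 2008; Valiant & Valiant, 2017). If $p$ is available only through samples, it is of order $N^{2/3}/\varepsilon^{4/3}+\sqrt N/\varepsilon^2$ (Chan et al., 2014). Ising models, restricted Boltzmann machines and random graph models pose a third problem: we can evaluate $\tilde p=Zp$, but we do not know $Z$.

Yang et al. (2018) introduced the *kernelized discrete Stein discrepancy* (KDSD) for this problem. Their main result is that the KDSD has a closed form free of $Z$ and, for positive $p,q$ and a strictly positive definite kernel, vanishes exactly when $p=q$ (their Theorems 6–7 and Lemma 8). This yields a test that is consistent for fixed $p$ and $q$ as the sample size grows (their Theorem 11).

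Later work developed more stable operators and proved that the resulting discrepancies separate distributions or determine convergence (Hodgkinson et al., 2020; Shi et al., 2022; Amin et al., 2023; Srinivasan et al., 2026). Separation rates are known for alternatives satisfying smoothness conditions (Schrab et al., 2022; Hagrass et al., 2024). These results leave open whether a Stein test can attain the classical rate against *all* alternatives.

Our main result, Theorem 6, is that it can. For any model $p$ and any $p$-reversible chain with spectral gap $\gamma$, we give a test that needs
$$O\!\left(\frac{\sqrt N}{\gamma\,\varepsilon^2}\right)$$
observations. The constant depends only on the error probability. We assume neither positivity nor bounded scores, and we place no condition on $q$. The theorem also holds in Hellinger distance. In that distance, the suitably tuned test is within a factor $O(1/\gamma)$ of the best squared separation for each individual $p$.

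We complement this with two lower bounds. Theorem 8 shows that tests which look one step away from the data must pay the factor $1/\gamma$ when $\gamma\varepsilon^2\ge N^{-1/6}$. Theorem 9 concerns tests that see $p$ only through probability ratios near the observations, as the KDSD test does. On binary models with inverse-polynomial gap, their worst-case sample complexity is the two-sample rate, up to powers of $d$. Our test therefore improves the exponent of $N$ from $2/3$ to $1/2$ over this whole family.

**Outline.** Section 2 fixes notation. Sections 3 and 4 define the operator and the discrepancy, and Section 5 gives the test and the optimality results. Section 6 discusses earlier work, Section 7 treats three models, and Section 8 concludes. The Appendix contains the remaining proofs.

## 2. Notation and Preliminaries

Let $\Omega=\mathcal X^d$ and $N=|\Omega|\ge2$. A probability mass function (pmf) may have zeros unless it is called positive. Let $P$ be a Markov kernel on the support of $p$ such that $Q(x,y):=p(x)P(x,y)$ is symmetric. Metropolis and Gibbs updates have this property and can be simulated without $Z$. The *Dirichlet form* is
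$$\mathcal E(f)=\mathbb E_p[f\,(f-Pf)]=\tfrac12\sum_{x,y}Q(x,y)\,(f(x)-f(y))^2 .$$
The *gap* $\gamma$ is the largest number in $[0,1]$ such that $\mathcal E(f)\ge\gamma\operatorname{Var}_p(f)$ for all $f$. It is positive whenever $P$ is irreducible.

We measure separation by
$$\rho(p,q):=1-\Big(\sum_x\sqrt{p(x)q(x)}\Big)^2 .$$
This lies between one and two times the squared Hellinger distance $\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and $\mathrm{TV}(p,q)^2\le\rho(p,q)$. Finally, for $t>0$ let
$$\psi(t):=\sum_x\min\{p(x),t\}.$$

## 3. Discrete Stein Operators

We use the operator that Stein (1986) associates with an exchangeable pair.

**Definition 1** (Flux Stein operator). *For a function $F$ on the pairs $(x,y)$ with $Q(x,y)>0$, let*
$$\mathcal A_pF(x):=\sum_yP(x,y)\,[F(x,y)-F(y,x)].$$

**Lemma 1.** *If $q$ has density $g=q/p$ with respect to $p$, then*
$$\mathbb E_q[\mathcal A_pF]=\sum_{x,y}Q(x,y)F(x,y)\,(g(x)-g(y)).$$
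*In particular, $\mathbb E_p[\mathcal A_pF]=0$.*

*Proof.* Write $q(x)P(x,y)=g(x)Q(x,y)$, and exchange $x$ and $y$ in the term containing $F(y,x)$. □

**Remark 2** (Difference Stein operator). Let $p$ be positive, and let $\neg_i$ apply a cyclic permutation of $\mathcal X$ to coordinate $i$. Let $P$ be the Metropolis chain that proposes $\neg_i^{\pm1}x$, with $i$ and the sign chosen uniformly. Given $f_1,\dots,f_d$, set $F(x,\neg_ix)=-f_i(x)/P(\neg_ix,x)$, and set $F=0$ elsewhere. Then
$$\mathcal A_pF(x)=\sum_i\Big[f_i(\neg_i^{-1}x)-\frac{p(\neg_ix)}{p(x)}f_i(x)\Big],$$
which is the trace of the difference Stein operator of Yang et al. (2018). For this chain, we keep their operator and change the norm on test functions.

## 4. Mass-Weighted Stein Discrepancy

**Definition 2** (Mass-weighted Stein discrepancy). *Let $\|F\|^2=2\sum_{x,y}\tilde p(x)P(x,y)F(x,y)^2$, the norm of a reproducing kernel Hilbert space with a diagonal kernel. For $q\ll p$, define*
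$$\mathbb D(q\,\|\,p):=\sup_{\|F\|\le1}\mathbb E_q[\mathcal A_pF].$$

**Lemma 3.** *Let $\kappa_p(x,x')=(\mathbb I\{x=x'\}-P(x',x))/\tilde p(x)$. Then*
$$\mathbb D(q\,\|\,p)^2=\mathbb E_{x,x'\sim q}[\kappa_p(x,x')]=\frac{\mathcal E(q/p)}Z\ \ge\ \frac\gamma Z\,\chi^2(q\,\|\,p).$$

*Proof.* Let $g=q/p$. Lemma 1 and the Cauchy–Schwarz inequality, with its equality case, give $\mathbb D^2=\mathcal E(g)/Z$. Summing over $x$ first gives $\mathbb E[\kappa_p]=\mathbb E_p[g(g-Pg)]/Z$. The inequality is the definition of $\gamma$. □

Lemma 3 does not yet give a test with a uniform guarantee. The scale $Z$ is unknown. Moreover, $\kappa_p$ takes arbitrarily large values of both signs on states of small mass. We therefore truncate the kernel and add a diagonal term, which will control the variance.

**Definition 3** (Truncated discrepancy). *For $t>0$, let $A_t=\{x:\tilde p(x)\ge t\}$ and $\omega_t(x)=t/\max\{\tilde p(x),t\}$. For any pmf $q$, define*
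$$\begin{aligned}
\mathbb S_t(q\,\|\,p)&:=\mathbb E_{x,x'\sim q}\big[\,t\,\kappa_p(x,x')\,\mathbb I\{x,x'\in A_t\}+\omega_t(x)^2\,\mathbb I\{x=x'\}\big],\\
\mathbb M_t(q)&:=\mathbb E_{x,x'\sim q}\big[\omega_t(x)\,\mathbb I\{x=x'\}\big].
\end{aligned}$$

These quantities, and the test built from them, are unchanged when $t$ and $\tilde p$ are multiplied by the same constant. In the analysis we may therefore take $\tilde p=p$. With $g_t=(q/p)\,\mathbb I_{A_t}$, the calculation in Lemma 3 gives
$$\mathbb S_t(q\,\|\,p)=t\,\mathcal E(g_t)+\sum_xq(x)^2\omega_t(x)^2,\qquad
\mathbb M_t(q)=t\,\mathbb E_p[g_t^2]+\sum_{x\notin A_t}q(x)^2. \tag{1}$$

The next result replaces the unknown factor $1/Z$ of Lemma 3 by $\mathbb M_t(q)$, which can be estimated from the data.

**Theorem 4.** *For all $t>0$ and all pmfs $q$,*
$$\mathbb S_t(q\,\|\,p)\ \ge\ \gamma\,\big(\rho(p,q)-q(A_t^c)\big)\,\mathbb M_t(q). \tag{2}$$
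*For the model itself,*
$$p(A_t^c)\le\psi(t),\qquad \mathbb S_t(p\,\|\,p)\le2t\psi(t),\qquad \mathbb M_t(p)\ge t(1-\psi(t)). \tag{3}$$

*Proof.* Write $g=g_t$, $\rho=\rho(p,q)$ and $a=\mathbb E_pg=q(A_t)$. If $a=0$, the right side of Eq. (2) is non-positive. Otherwise let $z=a^2/\mathbb E_pg^2\le1$. Hölder's inequality gives
$$a^3\le(\mathbb E_p\sqrt g)^2\,\mathbb E_pg^2\le(1-\rho)\,\mathbb E_pg^2 .$$
Hence $z=az+(1-a)z\le1-\rho+q(A_t^c)$, and
$$\operatorname{Var}_p(g)=(1-z)\,\mathbb E_pg^2\ge(\rho-q(A_t^c))\,\mathbb E_pg^2 .$$
By Eq. (1), $\mathbb S_t\ge\gamma t\operatorname{Var}_p(g)+\sum_{x\notin A_t}q(x)^2$. Eq. (2) follows because $\gamma(\rho-q(A_t^c))\le1$.

Now let $q=p$, so that $g=\mathbb I_{A_t}$. Then
$$\mathcal E(g)=\sum_{x\in A_t,\,y\notin A_t}Q(x,y)\le p(A_t^c)\le\psi(t).$$
Also $\sum_xp(x)^2\omega_t(x)^2=\sum_x\min\{p(x),t\}^2\le t\psi(t)$. Substituting in Eq. (1) proves Eq. (3). □

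## 5. Goodness-of-Fit Testing via the Mass-Weighted Discrepancy

### 5.1. The Test

We split $2n$ independent observations from $q$ into a pilot sample $\{x_i'\}_{i=1}^n$ and a main sample $\{x_i\}_{i=1}^n$. Draw $y_j\sim P(x_j,\cdot)$ independently, with $y_j=x_j$ if $\tilde p(x_j)=0$. Define
$$\widehat M_t=\sum_{i\ne j}\omega_t(x_i')\,\mathbb I\{x_i'=x_j'\}, \tag{4}$$
$$\widehat S_t=\sum_{i\ne j}\Big[\omega_t(x_i)\,\mathbb I\{x_i,x_j\in A_t\}\big(\mathbb I\{x_i=x_j\}-\mathbb I\{x_i=y_j\}\big)+\omega_t(x_i)^2\,\mathbb I\{x_i=x_j\}\Big]. \tag{5}$$
Their means are $n(n-1)\mathbb M_t(q)$ and $n(n-1)\mathbb S_t(q\,\|\,p)$. Although $\widehat S_t$ has terms of both signs, its variance is bounded by a universal function of its mean.

**Lemma 5.** *Fix any $p,P,q$ and $t$. If $U$ is $\widehat M_t$ or $\widehat S_t$, and $\mu=\mathbb EU$, then*
$$\operatorname{Var}(U)\le16\mu+24\mu^{3/2}.$$
*In particular, $\Pr(|U-\mu|\ge\mu/2)\le160/\sqrt\mu$ when $\mu\ge1$.*

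The proof is in the Appendix. The difficulty of testing a given model is described by the following quantity.

**Definition 4** (Critical separation). *Let $\delta_n(p)$ be the unique $\delta>0$ satisfying $\psi(1/(n^2\delta))=\delta$.*

The left side is positive, continuous, non-increasing in $\delta$ and at most one, so the solution exists and is unique. Since $\min\{t,1\}\le\psi(t)\le Nt$,
$$1/n\le\delta_n(p)\le\sqrt N/n. \tag{6}$$
The test takes as input an upper bound $\delta$ on $\delta_n(p)$. The choice $\delta=\sqrt N/n$ is always such a bound.

---

**Algorithm 1** Testing with the mass-weighted Stein discrepancy

**Input:** un-normalized pmf $\tilde p$, kernel $P$, $2n$ observations, parameter $\delta$, level $\alpha$.

1. Reject if some observation has $\tilde p=0$.
2. Let $\hat t$ be the smallest $t>0$ with $\widehat M_t\ge1/(4\delta)$. Reject if there is none.
3. Reject if at least $3n\delta/\alpha$ points of the main sample lie outside $A_{\hat t}$.
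4. Reject if $\widehat S_{\hat t}\ge20/\sqrt\alpha$.

**Output:** Retain $H_0:q=p$ if no step rejects.

---

After Step 1, $t\mapsto\widehat M_t$ is continuous, non-decreasing and piecewise linear, and it tends to zero as $t\to0$. The algorithm uses $2n$ evaluations of $\tilde p$ and $n$ transitions. After sorting the states, it needs $O(n\log n)$ comparisons and arithmetic operations in total. It does not use $\gamma$.

**Theorem 6** (Main result). *Let $C=2\times10^6$ and $\alpha\in(0,1)$. Let $p$ be any pmf, and let $P$ be any $p$-reversible kernel, with gap $\gamma$. Suppose that $\delta_n(p)\le\delta\le\alpha^2/C$.*

*(i) If $q=p$, Algorithm 1 rejects with probability at most $\alpha$.*

*(ii) If $q$ is any pmf with $\gamma\,\rho(p,q)\ge C\delta/\alpha^2$, it rejects with probability at least $1-\alpha$.*

*In particular, with $\delta=\sqrt N/n$, both error probabilities are at most $\alpha$ against all $q$ with $\mathrm{TV}(p,q)\ge\varepsilon$ as soon as*
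$$n\ \ge\ \frac C{\alpha^2}\cdot\frac{\sqrt N}{\gamma\,\varepsilon^2}.$$

*Proof.* Take $\tilde p=p$. By Eq. (6), $n\delta\ge1$.

(i) Let $t_0=1/(n^2\delta)$, so that $\psi(t_0)\le\delta$. By Eq. (3),
$$\mathbb E\widehat M_{t_0}\ge(1-1/n)(1-\delta)/\delta\ge1/(2\delta).$$
By Lemma 5, $\hat t$ exists and is at most $t_0$, except with probability at most $160\sqrt{2\delta}\le\alpha/3$. Condition on such a pilot sample.

The count in Step 3 has mean at most $n\psi(t_0)\le n\delta$. By Markov's inequality, that step rejects with probability at most $\alpha/3$. The statistic $\widehat S_{\hat t}$ has mean at most $2n^2t_0\psi(t_0)\le2$, so its variance is at most $100$. By Chebyshev's inequality, Step 4 rejects with probability at most $100\alpha/18^2\le\alpha/3$.

(ii) Put $B=1/(8\delta)$ and $\mu(t)=\mathbb E\widehat M_t$. The function $\mu$ is continuous and non-decreasing. We first bound the probability that the algorithm reaches Step 3 with $\mu(\hat t)<B$. This event is empty if $\mu\ge B$ everywhere. Otherwise, let $t_1$ be the largest $t\le1$ with $\mu(t)\le B$. Since $\widehat M_t$ is constant for $t\ge1$, the event implies $\hat t\le t_1$, and hence $\widehat M_{t_1}\ge2B$. By Lemma 5, its probability is at most $40B^{3/2}/B^2\le\alpha/2$.

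Now condition on a pilot sample with $\mu(\hat t)\ge B$, and write $\rho=\rho(p,q)$. There are two cases.

If $q(A_{\hat t}^c)\ge\rho/2$, the count in Step 3 is binomial with mean $\ell\ge Cn\delta/(2\alpha^2)$. This is more than twice the threshold, so the count falls short with probability at most $4/\ell\le\alpha/2$.

If $q(A_{\hat t}^c)<\rho/2$, Eq. (2) gives $\mathbb E\widehat S_{\hat t}\ge\gamma\rho B/2\ge C/(16\alpha^2)$. This is more than twice the threshold of Step 4. By Lemma 5, the statistic falls short with probability at most $640\alpha/\sqrt C\le\alpha/2$.

The last assertion follows from Eq. (6) and $\mathrm{TV}^2\le\rho$. □

We have not optimized $C$. A majority vote over independent batches replaces the factor $\alpha^{-2}$ in the sample size by $O(\log(1/\alpha))$ for small $\alpha$. For positive $p$, the chain of Remark 2 is irreducible. Letting $\alpha\to0$ slowly therefore gives consistency against every $q\ne p$, for every model covered by Yang et al. (2018).

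### 5.2. Optimality

We first record a benchmark for tests that know $p$ completely. It comes from the standard perturbation argument of Paninski (2008) and Valiant & Valiant (2017), and we claim no novelty for it.

**Lemma 7.** *For any $p$ and any test using $2n$ observations, there is a pmf $q$ with $\rho(p,q)\ge\delta_n(p)/640$ for which the two error probabilities sum to at least $0.9$.*

Thus, for fixed $\alpha$ and $\delta=\delta_n(p)$, the separation in Theorem 6 is optimal for each $p$ up to a factor $O(1/\gamma)$. To examine that factor, define a *one-step test* as follows. For each observation $x$, it sees $x$, the entire row $P(x,\cdot)$, and the values of $\tilde p$ at $x$ and on the support of that row. It has no other information about the model. Algorithm 1 is such a test.

**Theorem 8.** *There is a universal $c>0$ such that the following holds for all large $N$, all $\gamma\in(0,1]$ and all $\varepsilon\in(0,1/4]$. Suppose a one-step test with $n$ observations has error probabilities at most $1/4$ for all $(\tilde p,P)$ with gap at least $\gamma$ and all $q$ with $\mathrm{TV}(p,q)\ge\varepsilon$. Then*
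$$n\ \ge\ c\,\min\Big\{\frac{\sqrt N}{\gamma\varepsilon^2},\ N^{2/3}\Big\}.$$

Hence the minimax sample size of one-step tests is $\Theta(\sqrt N/(\gamma\varepsilon^2))$ whenever $\gamma\varepsilon^2\ge N^{-1/6}$. Lemma 7 and Theorem 8 are proved in the Appendix.

### 5.3. Limits of Score-Based Tests

In this subsection $\mathcal X=\{0,1\}$, and gaps refer to the single-flip Metropolis chain.

**Definition 5** (Score-based test). *The* view *at $x$ is the collection of ratios $p(y)/p(x)$ over all $y$ within Hamming distance $r$ of $x$. A* score-based test of range $r$ *receives $n$ observations from $q$, $n$ independent draws from $p$, and the views at these $2n$ points. It may be randomized, and it has no other information about $p$.*

Range one includes the KDSD test with any kernel fixed in advance or chosen from this information. It also includes tests built from single-site Gibbs or locally balanced operators, and all two-sample tests. Range $r$ includes the operators in Theorem 3 of Yang et al. (2018) whose defining function $g(x,x')$ is fixed and vanishes beyond distance $r$.

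**Theorem 9.** *For each $r\ge1$ there is $K$ such that the following holds for all large $d$ and all $\varepsilon\in(0,1/10]$. Suppose a score-based test of range $r$ has error probabilities at most $1/4$ for all positive $p$ with gap at least $d^{-K}$ and all positive $q$ with $\mathrm{TV}(p,q)\ge\varepsilon$. Then*
$$n\ \ge\ d^{-K}\Big(\frac{N^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt N}{\varepsilon^2}\Big).$$

On the same class, Algorithm 1 needs only $O(d^K\sqrt N/\varepsilon^2)$ observations, with at most two evaluations of $\tilde p$ for each.

The proof, given in the Appendix, plants heavy states whose views equal those of light states. Coincidences at heavy states then mask the extra coincidences created by a perturbation of the light states. Each heavy state is connected to the rest of the space by a ramp, which preserves the gap. The ramp is placed at random, so that the other observations cannot rule it out.

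**Remark 10** (Sharpness). Theorem 9 is tight up to powers of $d$. Let $\nu(x,y)=q(x)P(x,y)$, $\nu^*(x,y)=\nu(y,x)$ and $g=q/p$. Applying the gap inequality to $\mathbb I\{g>s\}$ and integrating over $s$ gives
$$\|\nu-\nu^*\|_1=\sum_{x,y}Q(x,y)|g(x)-g(y)|\ge\gamma\,\mathbb E_{x,y\sim p}|g(x)-g(y)|\ge\gamma\|p-q\|_1 .$$
Both laws can be sampled using views of range one. They are supported on $(d+1)N$ pairs, and they coincide under $H_0$. It remains to apply the two-sample bound of Chan et al. (2014), quoted in Section 1, at distance $\gamma\varepsilon$.

## 6. Related Work and Discussion

**Stein discrepancies.** Operators derived from Markov chains appear in Hodgkinson et al. (2020), Xu & Reinert (2021), Shi et al. (2022), Amin et al. (2023) and Srinivasan et al. (2026). The closest optimality result is that of Hagrass et al. (2024). They obtain minimax $\chi^2$ separation rates on general domains, under moment conditions and a range condition on $q/p-1$ defined through the Stein kernel. Theorem 6 needs no such conditions.

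Kernels weighted by the target density were studied for continuous sampling by Duncan et al. (2023). Koehler et al. (2023) relate score-based objectives to functional inequalities. Lemma 3 is an elementary instance of these ideas. The steps specific to this paper are Theorem 4, Lemma 5 and the choice of $\hat t$.

**Distribution testing.** Collision statistics and their use with random walks go back to Goldreich & Ron (2000). For known $p$, truncated weights and a separate count of light states are used by Valiant & Valiant (2017) and Balakrishnan & Wasserman (2019). The worst-case Hellinger rate for known $p$ is due to Daskalakis, Kamath & Wright (2018).

Our lower bounds also build on known devices. Masking light states by heavy ones comes from two-sample testing (Batu et al., 2013; Chan et al., 2014); Theorem 9 must in addition conceal the heavy states from the score and preserve the gap. Theorem 8 matches collision rates by changing the support size, as in Batu & Canonne (2017).

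**Estimating the normalization constant.** Collision estimators of population sizes and sums, which motivate Eq. (4), were developed by Katzir et al. (2011), Bressan et al. (2018) and Beretta & Tětek (2022). One could estimate $Z$ in this way and then apply a classical test. That route needs nearly exact draws from $p$, so its level depends on a bound for the mixing time. In Theorem 6, slow mixing affects only the power. Our lower bounds in Theorems 8 and 9 do not cover procedures that explore the model far from the data.

**Structured alternatives.** Lemma 7 shows that exponential dependence on $d$ is generally unavoidable when $q$ is arbitrary. Polynomial sample sizes are possible if $q$ is restricted (Daskalakis, Dikkala & Kamath, 2018) or can be sampled conditionally (Blanca et al., 2023). Theorem 9 is a worst-case statement, and its models have large probability ratios. It is compatible with the good empirical performance of the KDSD on parametric alternatives.

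## 7. Applications

We bound the gap for the three models of Yang et al. (2018), using the following fact (Levin & Peres, 2017, Theorems 13.1 and 14.6). If transitions of a reversible chain on the cube from any two adjacent states can be coupled at expected Hamming distance at most $1-\eta$, then $\gamma\ge\eta$.

Suppose that flipping one coordinate changes the conditional probabilities of the others by a total of at most $\zeta<1$. A random-scan Gibbs update then has gap at least $(1-\zeta)/d$. Taking $P$ to be $d$ such updates gives $\gamma\ge(1-\zeta)/2$. One transition uses $d$ probability ratios, as does one evaluation of the difference score.

**Ising model.** For $p(x)\propto\exp\{\sum_{i<j}\theta_{ij}x_ix_j\}$, one may take $\zeta=\max_i\sum_j\tanh|\theta_{ij}|$. On the periodic square lattice with $\theta_{ij}=1/5$, this gives $\zeta<0.79$. Algorithm 1 then attains the optimal Hellinger separation up to a constant independent of $d$.

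For the ferromagnet on this lattice at any fixed temperature, the cut-width bound of Berger et al. (2005, Proposition 1.1) gives $\gamma\ge e^{-O(\sqrt d)}$. So $2^{d/2+O(\sqrt d)}/\varepsilon^2$ observations suffice even below the critical temperature.

**Bernoulli restricted Boltzmann machine.** Let $P$ sample the hidden units given the visible ones, and then resample the visible units. This chain is reversible for the visible marginal. The logistic function is $1/4$-Lipschitz, so coupling the two half-steps gives $\gamma\ge1-\|\mathbf W\|_1\|\mathbf W\|_\infty/16$ (cf. Tosh, 2016). The two norms are the largest absolute column and row sums of the weight matrix.

**Exponential random graph model.** Consider $v$ nodes, with two-star parameter $\theta_2$ and triangle parameter $\tau$. Flipping an edge changes the log-odds of $2(v-2)$ other edges, each by at most $|\theta_2|+|\tau|$. Hence $\zeta\le(v-2)(|\theta_2|+|\tau|)/2$. This bound is $0.09$ for the null model used by Yang et al. (2018).

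## 8. Conclusion

We have strengthened the consistency guarantee for discrete Stein tests to a finite-sample guarantee against every alternative. With a constant spectral gap, not knowing the normalization constant costs only a constant factor. For smaller gaps, the rate $\sqrt N/(\gamma\varepsilon^2)$ is optimal among one-step tests when $\gamma\varepsilon^2\ge N^{-1/6}$. The values of $\tilde p$ are essential to this improvement, since local ratios alone give the two-sample rate in the worst case.

## Appendix

### Proof of Lemma 5

Let $m=n(n-1)$, and let $U=\sum_{i\ne j}k(z_i,z_j)$ for i.i.d. $z_i$. Write $k_1$ and $k_2$ for the conditional expectations of $k$ given its first and second arguments. The variance formula of Hoeffding (1948), applied to the symmetrized kernel, gives
$$\operatorname{Var}(U)\le2m\,\mathbb Ek^2+2m^{3/2}(\mathbb Ek_1^2+\mathbb Ek_2^2). \tag{7}$$

First let $k=u(x)\mathbb I\{x=x'\}$ with $0\le u\le1$. Then $\mathbb Ek^2\le\mathbb Ek$, and
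$$\mathbb Ek_1^2=\mathbb Ek_2^2=\sum_xq(x)^3u(x)^2\le\Big(\sum_xq(x)^2u(x)\Big)^{3/2}.$$
So $\operatorname{Var}(U)\le2\,\mathbb EU+4(\mathbb EU)^{3/2}$. This covers $\widehat M_t$ and the second part of Eq. (5).

The first part of Eq. (5) has kernel
$$k\big((x,y),(x',y')\big)=\omega_t(x)\,\mathbb I\{x,x'\in A\}\,\big(\mathbb I\{x=x'\}-\mathbb I\{x=y'\}\big),\qquad A=A_t.$$
Put $L=I-P$, $g=g_t$ and $f=tg=q\,\omega_t\mathbb I_A$. Let $D=t\mathcal E(g)$ and $R=\sum_xq(x)^2\omega_t(x)^2$, so that $\mu=m(D+R)$. We have $\sum_xf(x)^2\le R$, and hence $\max f\le\sqrt R$. Jensen's inequality gives $\mathbb E_p(Lg)^2\le2\mathcal E(g)$. Reversibility gives $\sum_{x'\in A}q(x')P(x',x)=p(x)Pg(x)$. Therefore
$$k_1=\mathbb I_A(x)\,t\,Lg(x),\qquad k_2=\mathbb I_A(x')\,(f(x')-f(y')),$$
and
$$\mathbb Ek_1^2=t\,\mathbb E_p[f\,(Lg)^2]\le2\sqrt R\,D,$$
$$\mathbb Ek_2^2=t\sum_{x,y}Q(x,y)f(x)(g(x)-g(y))^2\le2\sqrt R\,D .$$

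Since $p\ge t$ on $A$, we also have $\sum_{x\in A}(Lf(x))^2\le t\,\mathbb E_p(Lg)^2\le2D$. Bounding the squared difference of indicators by their sum,
$$\mathbb Ek^2\le\sum_{A}f\,(f+Pf)=\sum_Af\,(2f-Lf)\le2R+\sqrt{2RD}\le3(D+R).$$
By Eq. (7), this part has variance at most $6\mu+8\mu^{3/2}$. The lemma follows from $\operatorname{Var}(U+U')\le2\operatorname{Var}U+2\operatorname{Var}U'$ and Chebyshev's inequality. □

### Proof of Lemma 7

Let $\delta=\delta_n(p)$ and $t=1/(n^2\delta)$, so that $\psi(t)=\delta$. It suffices to find a mixture of alternatives whose $2n$-sample law is within total variation $0.1$ of $p^{\otimes2n}$.

Suppose $t>\delta/2$, so that $\delta<\sqrt2/n$. Choose $x$ with $p(x)\le1/2$. By continuity, the segment from $p$ to the point mass at $x$ contains a $q$ with $\rho(p,q)=1/(200n)\ge\delta/640$. Then
$$\mathrm{TV}(p^{\otimes2n},q^{\otimes2n})^2\le1-(1-\rho)^{2n}\le0.01.$$

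Suppose $t\le\delta/2$. Order the positive masses as $p_1\ge p_2\ge\cdots$. For each complete pair $(p_{2j-1},p_{2j})$, put $u_j=\min\{p_{2j},t\}$ and $\eta_j=\frac14\sqrt{p_{2j}u_j}$. For independent uniform signs $\sigma_j$, define $q_\sigma$ by adding $\sigma_j\eta_j$ to $p_{2j-1}$ and subtracting it from $p_{2j}$. The ordering gives $2\sum_ju_j\ge\psi(t)-t\ge\delta/2$. Hence
$$\rho(p,q_\sigma)\ge\frac12\sum_j\frac{\eta_j^2}{5p_{2j}}\ge\frac\delta{640}.$$
Let $a_j=\eta_j^2(1/p_{2j-1}+1/p_{2j})\le u_j/8$. Then $\sum_ja_j^2\le t\psi(t)/64=1/(64n^2)$, and
$$1+\chi^2\big(\mathbb E_\sigma q_\sigma^{\otimes2n}\,\big\|\,p^{\otimes2n}\big)=\mathbb E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j'a_j\Big)^{2n}\le e^{2n^2\sum_ja_j^2}\le e^{1/32}.$$
The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ completes the proof. □

### Proof of Theorem 8

All implied constants in this proof are universal. We use the lower bound of Paninski (2008): for $\varepsilon\le1/4$, testing a known uniform distribution on an even number $N$ of points requires $\Omega(\sqrt N/\varepsilon^2)$ observations, even against positive alternatives. Taking $P(x,\cdot)=p$, and discarding a state if $N$ is odd, this settles the case $\gamma>1/100$. Assume from now on that $\gamma\le1/100$ and that $n$ is below the claimed bound.

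*Construction.* For every large $V$, there is a 10-regular graph on $V$ vertices with girth at least five and second adjacency eigenvalue at most $7$. Indeed, a random 10-regular graph has the eigenvalue property with probability tending to one (Friedman, 2008). It has the girth property with probability tending to a positive limit (Bollobás, 1980). Call such a graph *good*.

Put $V=\lfloor N/2\rfloor$, $\theta=2\varepsilon$ and $V_0=\lfloor2V/(1+\theta^2)\rfloor$. Under the null, take a good graph on $V_0$ vertices, and let $q$ be uniform on it.

Under the alternative, take a good graph on $V$ vertices and a matching $T$ of $\lceil20\gamma V\rceil$ edges. Such a matching exists, since a maximal matching has at least $5V/19$ edges. Form the two-fold lift with vertices $(u,s)$, $s=\pm1$. An edge $uv$ joins $(u,s)$ to $(v,-s)$ if $uv\in T$, and to $(v,s)$ otherwise. The lift is 10-regular with girth at least five. Set $q(u,s)=(1+s\theta)/(2V)$.

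In both cases, $\tilde p=1$ on the graph and $\tilde p=0$ elsewhere, and $P$ is simple random walk. The vertices are placed in $\Omega$ by a uniformly random injection. Under the alternative, $\mathrm{TV}(p,q)=\varepsilon$.

*Gap.* A good graph has gap at least $3/10$. Functions on the lift split into parts that are even and odd in $s$ (Bilu & Linial, 2006). The even part has the spectrum of the base graph. For an odd function $sf(u)$, write $f=\bar f+f_0$, where $\bar f$ is the mean of $f$. The Laplacian form on the odd part is
$$\sum_{uv\notin T}(f(u)-f(v))^2+\sum_{uv\in T}(f(u)+f(v))^2 .$$
Since $T$ is a matching, the first sum is at least $3\|f_0\|_2^2-2\|f_0\|_2^2$, and the second is at least $2|T|\bar f^2-2\|f_0\|_2^2$. Keeping a quarter of the second sum, the form is at least
$$\tfrac12\|f_0\|_2^2+\tfrac12|T|\bar f^2\ge\frac{|T|}{2V}\|f\|_2^2 .$$
The gap of the lift is therefore at least $|T|/(20V)\ge\gamma$.

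*Reduction to close pairs.* Call two observations *close* if their graph distance is at most two. The *pattern* lists the close pairs of indices together with their distances. Under both hypotheses $\max q=O(1/N)$.

Declare failure if some observation is close to two others, or if there are more than $K_0n^2/N$ close pairs. For a large constant $K_0$, failure has probability at most $0.05+O(n^3/N^2)$. In the absence of failure, the girth condition implies that the pattern determines how the observed neighborhoods overlap, up to isomorphism. As the labels are uniformly random, the input of the test has the same conditional law under both hypotheses. It remains to compare the laws of the pattern, with failure treated as a single absorbing state.

*Comparison of patterns.* Let $(s_0,s_1,s_2)=(1,10,90)$ be the sphere sizes. Under the null, two independent observations are at distance $j\le2$ with probability $s_j/V_0$. Under the alternative, terms linear in $\theta$ cancel by symmetry, and only $O(|T|)$ close pairs have opposite signs. The probability is thus
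$$\frac{s_j}{2V}\big(1+\theta^2-O(\theta^2|T|/V)\big)=\frac{s_j}{V_0}\big(1+O(\gamma\varepsilon^2+1/N)\big).$$

Reveal the observations one at a time, and condition on a current pattern without failure. Let $x_a$ be unpaired. Given the other positions, it has law $q$ conditioned to avoid $O(n)$ vertices. This law is within total variation $O(n/N)$ of $q$. In particular, $x_a$ lies within distance four of another observation with probability $O(n/N)$. Under either hypothesis, the next observation therefore has the following outcomes.

- It is at distance $j\le2$ from a given unpaired $x_a$ and close to no other observation, with probability $(s_j/V_0)(1+O(\gamma\varepsilon^2+n/N))$.
- It is close to a paired observation or to two observations, with probability $O(n^2/N^2)$.
- It is close to none, with probability $1-O(n/N)$.

The squared Hellinger distance between the two conditional laws is therefore at most
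$$\eta=O\big(n\gamma^2\varepsilon^4/N+n^2/N^2\big),$$
uniformly over patterns. By induction, the Hellinger affinity of the final patterns is at least $(1-\eta)^n$. Their total variation distance is then at most $\sqrt{2n\eta}=O(c)$. The inputs of the test are at distance at most $0.05+O(c)$, which is below $1/2$ for small $c$. This contradicts the assumed error probabilities. □

### Proof of Theorem 9

The uniform model has gap at least $1/d$. Its views are constant and its draws can be simulated, so Paninski's bound gives $n=\Omega(\sqrt N/\varepsilon^2)$. This also gives the first term of the theorem if $N^{1/3}\varepsilon^{4/3}<2$. Otherwise, set
$$h=\lfloor\log_2(N^{1/3}\varepsilon^{4/3})\rfloor\in[1,d/3],\qquad H=2^h,\qquad k=d-h .$$
We show that $n=\lfloor d^{-K}N^{2/3}\varepsilon^{-4/3}\rfloor$ observations do not suffice when $K$ is large. Increasing $K$ then gives the sum of the two terms. Below, the exponents in $d^{O(1)}$ depend only on $r$.

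*Construction.* Write $x=(a,b)\in\{0,1\}^k\times\{0,1\}^h$, and call $\{a\}\times\{0,1\}^h$ the *fiber* of $a$. Let $\mathcal C\subset\{0,1\}^k$ be a maximal set with pairwise distances greater than $4r+4$. By maximality,
$$W:=2^k/|\mathcal C|\le(d+1)^{4r+4}.$$
The baseline weight $w_0$ equals $W$ on the fibers of $\mathcal C$, and $1$ elsewhere. The fibers of $\mathcal C$ have total weight $N$, and the whole cube has weight at most $2N$. The *block* of $a\in\mathcal C$ is the union of the fibers of all $a'$ within distance $2r+2$ of $a$. Blocks are disjoint.

Fix $e_1,\dots,e_J\in\{0,1\}^k$ with disjoint supports of size $r+2$, where $J=\lfloor k/(r+2)\rfloor$. For $u\in\{0,1\}^h$, let $\ell(u)$ be the position of its last nonzero coordinate, with $\ell(0)=0$. Put $\phi(u)=2^{h-\ell(u)}$. A *spike* $(b^*,j)$ in the block of $a$ changes the weight on two disjoint sets:

- On the *cap*, the ball of radius $r+1$ about $(a,b^*)$, the weight becomes $Hw_0$.
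- On the *ramp*, the fiber of $a\oplus e_j$, the weight at $(a\oplus e_j,b)$ becomes $\phi(b\oplus b^*)$.

The ramp has total weight $H(1+h/2)$. A spike thus adds weight at most $HW(d+1)^{r+2}$. It affects views only inside its own block.

Independently for each block, insert a spike with probability $\beta=(d+1)^{-r-3}$, choosing $(b^*,j)$ uniformly. Let $w\ge1$ be the resulting weight, let $Z=\sum_xw(x)$, and let $p=w/Z$. Under the null, $q=p$.

Under the alternative, we perturb the fiber of each $a\in\mathcal C$ whose block has no spike. Partition this fiber into $H/2$ pairs by flipping the first coordinate of $b$. On each pair, multiply the two probabilities by $1+\theta$ and $1-\theta$ in an independent random order, where $\theta=5\varepsilon\le1/2$. This defines a positive pmf $q$.

The expected weight added by spikes is at most $N/(d+1)$. By Markov's inequality, with probability $1-o(1)$ we have $Z\le(2+o(1))N$ and only an $o(1)$ fraction of blocks have spikes. On this event, $\mathrm{TV}(p,q)\ge(1/4-o(1))\theta\ge\varepsilon$.

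*Gap.* For the Metropolis chain, $\mathcal E(f)=\mathcal D(f)/(dZ)$, where
$$\mathcal D(f)=\sum_{\text{edges }\{x,y\}}\min\{w(x),w(y)\}\,(f(x)-f(y))^2 .$$
Let $\mathcal D_S$ denote the same sum over the edges inside a set $S$. Subtract a constant from $f$ so that $\sum_xf(x)=0$. It suffices to show that $\sum_xw(x)f(x)^2\le d^{O(1)}\mathcal D(f)$.

The Poincaré inequality for the uniform measure, together with $w\ge1$, gives $\sum_xf(x)^2\le\mathcal D(f)$. So the points outside caps and ramps contribute at most $W\mathcal D(f)$.

Consider a ramp $S$, in the coordinates $u=b\oplus b^*$. Let $\phi_i$ be the average of $\phi$ over the first $i$ coordinates. If $\ell(u)>i$, then $\phi_i(u)=\phi(u)$. Otherwise $\phi_i(u)=2^{h-i}(1+i/2)$ and $\phi(u)\ge2^{h-i}$. Hence $\phi_i\le(h+1)\phi$.

Starting from $u^{(0)}=u$, obtain $u^{(i)}$ from $u^{(i-1)}$ by resampling coordinate $i$ uniformly. Then
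$$f(u)^2\le(h+1)\Big[f(u^{(h)})^2+\sum_{i=1}^h\big(f(u^{(i)})-f(u^{(i-1)})\big)^2\Big].$$
Take expectations and sum against $\phi(u)$. The endpoint $u^{(h)}$ has weight $\phi_h\le h+1$ at every point. An edge $\{v,v'\}$ in direction $i$ is crossed with total weight
$$\phi_i(v)=\phi_i(v')\le(h+1)\min\{\phi(v),\phi(v')\}.$$
Therefore $\sum_Swf^2\le(h+1)^2\big(\sum_Sf^2+\mathcal D_S(f)\big)$. All ramps together contribute at most $2(h+1)^2\mathcal D(f)$.

Finally, let $x$ lie in a cap, in block $S$. The point $z=(a\oplus e_j,b^*)$ of the ramp has weight $H$. There is a simple path from $x$ to $z$ with at most $2r+3$ edges, all of whose vertices except $z$ lie in the cap. All weights on this path are at least $H$, so
$$w(x)f(x)^2\le W(2r+4)\big(w(z)f(z)^2+\mathcal D_S(f)\big).$$
A cap has at most $(d+1)^{r+1}$ points. By the ramp bound, all caps together contribute at most $d^{O(1)}\mathcal D(f)$. Every $p$ in the construction thus has gap at least $d^{-O(1)}$.

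*Indistinguishability.* Replace the two samples by independent Poisson processes with intensities $\nu Zq$ and $\nu Zp$, where $\nu=2n/N$. Each has at least $n$ points with probability $1-o(1)$, so the test can be run on $n$ randomly selected points from each. It suffices to show that the laws of these processes, together with the views at their points, differ by $o(1)$ in total variation.

The data in different blocks are independent. The data outside all blocks are independent of them and have the same law under both hypotheses. Put $\lambda=\nu W$. Since $\nu H\le2d^{-K}$, we may choose $K$ so large that every block has total intensity at most $1/d$, and
$$\lambda H(d+1)^{2r+1}\le1/d. \tag{8}$$

Fix a block, with codeword $a$. Let $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P_*$ be the laws of its data when it is unmodified, perturbed and spiked, respectively. The two hypotheses give the laws $(1-\beta)\mathbb P_0+\beta\mathbb P_*$ and $(1-\beta)\mathbb P_1+\beta\mathbb P_*$. Note that $\mathbb P_1\ll\mathbb P_0$. On the support of $\mathbb P_0$, put $R=\mathbb P_1/\mathbb P_0$ and $G=\mathbb P_*/\mathbb P_0$. The $\chi^2$ divergence of the alternative law from the null law satisfies
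$$\chi_a^2\le\mathbb E_0\frac{(R-1)^2}{1+\beta G}. \tag{9}$$

We have $R=\prod_\pi(1+\xi_\pi)$, where $\pi$ ranges over the $H/2$ pairs. If the $q$-process has counts $m_1,m_2$ on $\pi$, then
$$1+\xi_\pi=\tfrac12\big[(1+\theta)^{m_1}(1-\theta)^{m_2}+(1-\theta)^{m_1}(1+\theta)^{m_2}\big].$$
Thus $\xi_\pi=0$ unless $m_1+m_2\ge2$. Under $\mathbb P_0$, the $\xi_\pi$ are independent and centered, with variance $v=\cosh(2\lambda\theta^2)-1\le4\lambda^2\theta^4$. By orthogonality and Eq. (8),
$$\mathbb E_0\Big(R-1-\sum_\pi\xi_\pi\Big)^2=(1+v)^{H/2}-1-Hv/2\le(Hv)^2\le v. \tag{10}$$

It remains to treat $\sum_\pi\xi_\pi$. For each pair, fix a point $(a,b_\pi)\in\pi$. Let $S_\pi$ count the points of both processes that lie in the block but outside $\pi$. Let $S'_\pi$ count those among them within distance $2r+1$ of $(a,b_\pi)$. Define the event
$$E_\pi=\{S'_\pi=0,\ S_\pi<J\}.$$
Both counts are independent of $\xi_\pi$.

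Suppose that $E_\pi$ holds and $\xi_\pi\ne0$. Distinct candidate ramps are at distance $2r+4$, so each point outside $\pi$ sees at most one of them. Points in $\pi$ see none. Hence some candidate ramp $j$ is seen by no point.

The spike $(b_\pi,j)$ then reproduces every observed view. Indeed, points outside $\pi$ see neither its cap nor its ramp. The ball of radius $r$ about either point of $\pi$ lies inside the cap, where all weights are multiplied by the same factor.

The likelihood ratio of this spike against $\mathbb P_0$ is at least $e^{-1/d}H^2$, because $\pi$ contains at least two points. The spike is chosen with probability $1/(HJ)$ under $\mathbb P_*$. Therefore
$$G\ge\frac H{2J}\qquad\text{on }E_\pi\cap\{\xi_\pi\ne0\}. \tag{11}$$

The variable $S_\pi$ is Poisson with mean at most $1/d$, and $\mathbb E_0S'_\pi\le2\lambda(d+1)^{2r+1}$. Since $J$ is proportional to $d$, Eq. (8) gives, for large $d$,
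$$\begin{aligned}
\mathbb E_0[(1+S_\pi)\mathbb I_{E_\pi^c}]&\le\mathbb E_0[(1+S_\pi)S'_\pi]+\mathbb E_0[(1+S_\pi)\mathbb I\{S_\pi\ge J\}]\\
&\le3\,\mathbb E_0S_\pi'+4d^{-J}\le1/H .
\end{aligned}$$
For every $\pi$, at most $1+S_\pi$ of the variables $\xi$ are nonzero. By the Cauchy–Schwarz inequality, $(\sum_\pi\xi_\pi)^2\le\sum_\pi(1+S_\pi)\xi_\pi^2$. Together with Eq. (11), this yields
$$\mathbb E_0\frac{(\sum_\pi\xi_\pi)^2}{1+\beta G}\le\frac H2\,v\Big(\frac{4J}{\beta H}+\frac1H\Big)\le\frac{3Jv}\beta .$$

Eqs. (9) and (10) now give $\chi_a^2\le8Jv/\beta$. There are $N/(WH)$ blocks, so
$$\sum_{a\in\mathcal C}\chi_a^2\le d^{O(1)}\,\frac{n^2\varepsilon^4}{NH}\le d^{O(1)-2K}=o(1)$$
for large $K$. The $\chi^2$ divergence between the product laws is at most $\exp(\sum_a\chi_a^2)-1=o(1)$. The two error probabilities of any test, averaged over the construction, therefore sum to at least $1-o(1)$. This contradicts the assumption that each is at most $1/4$. □
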